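\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bh}{\mathrm{Bh}}

\title{Parallelizing MCMC without Communication:\\ The Minimax Cost of Combining Subset Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Communication-free parallel MCMC samples from $m$ subset posteriors separately and combines the results once. We determine how accurate this can be for well-specified models with a $d$-dimensional parameter and smooth concave log-likelihoods. With $(d/k)^k$ draws per subset, where $Cm\le k\le d/C$, the minimax Kullback--Leibler error is $md/k^2$ up to universal constants. For fixed $m$, a fixed total variation accuracy therefore takes $\exp\{\Theta(\sqrt d\log d)\}$ draws. The lower bound persists if the machines send arbitrary messages of that size, share randomness, and need to produce only one posterior draw. The upper bound rests on a dimension-free inequality between the error of the combined posterior and the errors of the subset estimates, which requires neither an overlap constant nor approximate normality. For fixed $m$, polynomially many draws suffice for any fixed average accuracy of the marginal posteriors.
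\end{abstract}
{\it Keywords}: Communication complexity; Curse of dimensionality; Embarrassingly parallel; Minimax rate; Optimal transport; Subset posterior.

\section{Introduction}
When a data set is too large for one machine, posterior computation has to be distributed. The machines may exchange information at every iteration of a Markov chain, or each may run its own chain and report only at the end. The second strategy is far easier to deploy, and its whole difficulty lies in the combining step. \citet{WD} singled out that step as the main open question. They observed that kernel estimates of the subset posteriors deteriorate quickly with the dimension, and that a product of estimates may be governed by their poorly estimated tails.

Many combining rules are now available. Averaging \citep{Scott} is justified when the subset posteriors are nearly Gaussian. Products of kernel or partition estimates \citep{NWX,PART} and the Weierstrass rejection sampler \citep{WD} avoid this assumption, but their guarantees require exponentially many draws in the dimension and involve overlap constants. \citet{CLY} estimate expectations under the product by regression. Their mean squared error from $N$ draws has order $N^{-4/(q+4)}$, with $q=(m-1)d$ for their default representation, and again depends on the overlap. \citet{Touron} bound the error of a score composed from individual score estimates. Monte Carlo fusion \citep{DPR} is exact, but returns to the subset densities while combining. These results concern particular methods. They leave open whether the curse of dimensionality belongs to the methods or to the problem.

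We answer this question for smooth, strongly log-concave posteriors, the standard benchmark in sampling theory, by proving matching upper and lower bounds. Every communication-free method suffers from the dimension, but the cost is exponential in $\sqrt d\log d$ rather than in $d$.

Section 2 formulates the problem and states the main result. Section 3 gives three inequalities for log-concave densities. Section 4 presents the combining rules, and Section 5 the lower bound. Section 6 discusses limitations. All proofs are in the appendix.

\section{Motivation}
Let $\theta\in\R^d$ have prior density $p$. Given $\theta$, the subsets $X_1,\ldots,X_m$ are independent, with negative log-likelihoods $\ell_i(\theta)$. We use the whole prior on each subset, so that the subset posteriors and the full posterior are
\begin{equation}\label{eq:prod}
f_i(\theta)=p(\theta|X_i)\propto p(\theta)e^{-\ell_i(\theta)},\qquad
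\pi(\theta)=p(\theta|X)\propto p(\theta)\prod_{i=1}^m\frac{f_i(\theta)}{p(\theta)}.
\end{equation}
A \emph{combining rule} receives $N$ independent draws from each $f_i$ and returns one point of $\R^d$. More generally, in a \emph{one-shot protocol with $B$ bits}, machine $i$ sends one of $2^B$ messages, computed from $X_i$ and from random numbers that all parties may share. A central processor then returns a point. Computation is unrestricted, and everyone may know the model. In both cases $Q_X$ denotes the law of the output given the data. We measure the error by $\E\,\KL(\pi\|Q_X)$ or $\E\|\pi-Q_X\|_{TV}$, where $X$ follows its marginal distribution under the model.

Three difficulties have to be faced.
\begin{enumerate}
\item \emph{Disconnection.} In high dimension $\pi$ typically occupies a set of exponentially small probability under $f_i$. An accurate estimate of $f_i$ may be wrong on that set.
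\item \emph{Spurious mass.} Even if every estimate is accurate where $\pi$ lives, the normalized product may put its mass elsewhere.
\item \emph{Dimension.} Estimating a general log-concave density takes exponentially many draws \citep{KDR}. Lower bounds for estimation do not settle our problem, however, because only one output draw is wanted. For $m=1$ a single input draw is enough.
\end{enumerate}

Write $aI\preceq\nabla^2V\preceq bI$ when $V-a|\cdot|^2/2$ and $b|\cdot|^2/2-V$ are convex. Let $\mathcal M$ be the class of all models with
\[
p=N(0,I),\qquad 0\preceq\nabla^2\ell_i\preceq I\quad\text{almost surely},\quad i=1,\ldots,m.
\]
Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $m\ge2$, let $k$ be an integer with $C_0m\le k\le d/C_0$, and let $N=\lfloor(d/k)^k\rfloor$. Then
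\[
c\,\frac{md}{k^2}\ \le\ \sup_{\mathcal M}\ \inf_{\rm rules}\ \E\,\KL(\pi\|Q_X)\ \le\ C\,\frac{md}{k^2}.
\]
The lower bound also holds for one-shot protocols with $N$ bits, and is attained by a model whose subsets are identically distributed.
\end{theorem}

\begin{corollary}\label{cor:tv}
Let $N(\epsilon)$ be the least $N$ for which every model in $\mathcal M$ has a combining rule with $\E\|\pi-Q_X\|_{TV}\le\epsilon$. If $\epsilon\le1/4$ and $2\le m\le c\epsilon^2d$, then, up to universal constants,
\[
\log N(\epsilon)\asymp\frac{\sqrt{md}}{\epsilon}\,\log\frac{\epsilon^2d}{m}.
\]
\end{corollary}

Some compatibility between the subsets is necessary for such a result, and here it comes from generating the data under the model. To see the need, take $p=N(0,I)$ and $\ell_2=(\theta_1-4\sqrt d)^2/2$, and let $\ell_1$ be either $0$ or $(\theta_1-\sqrt d)_+^2/2$. The two versions of $f_1$ differ by at most $e^{-d/2}$ in total variation. The two products concentrate near $\theta_1=2\sqrt d$ and $\theta_1=5\sqrt d/3$ respectively.

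\section{Preliminaries}
Let $\mathcal C_\kappa$ be the set of densities $e^{-V}$ on $\R^d$ with $I\preceq\nabla^2V\preceq\kappa I$. Write $W_2$ for the quadratic Wasserstein distance and $\Bh(f,g)=-\log\int\sqrt{fg}$ for the Bhattacharyya divergence.

\begin{theorem}\label{thm:ineq}
Let $f,g\in\mathcal C_\kappa$, and let $f_t$ be the density proportional to $f^{1-t}g^t$. Then
\begin{align}
\KL(f\|g)&\le\kappa t^{-2}\,\KL(f\|f_t), && 0<t\le1,\label{eq:double}\\
\KL(f\|g)&\le2s^{-1}W_2^2(f,g)+\kappa^2s^2d, && 0<s\le1/(2\kappa),\label{eq:interp}\\
\KL(f\|g)&\le50\kappa^2\,\Bh(f,g).\label{eq:bh}
\end{align}
\end{theorem}

Inequality \eqref{eq:double} is an equality for Gaussian translates. It says that if a fraction of a perturbation of $\log f$ has little effect, then the whole perturbation has little effect, whatever the dimension. This will exclude spurious mass. By dilation, \eqref{eq:double} and \eqref{eq:bh} hold for any common Hessian bounds with ratio $\kappa$.

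The proof uses the transport identity behind the inequalities of \citet{Tal} and \citet{OV}, in the form of \citet{CE}, together with the contraction theorem of \citet{Caf}.

\section{Combining subset posteriors}
The upper bounds hold beyond $\mathcal M$. Suppose that
\begin{equation}\label{eq:A}
\alpha_0I\preceq-\nabla^2\log p\preceq\beta_0I,\qquad \alpha I\preceq\nabla^2\ell_i\preceq\beta I,
\end{equation}
where $\alpha_0,\alpha\ge0$ and $\alpha_0+\alpha>0$. The condition numbers of the subset and full posteriors are bounded by
\[
\kappa=\frac{\beta_0+\beta}{\alpha_0+\alpha},\qquad\kappa_m=\frac{\beta_0+m\beta}{\alpha_0+m\alpha}.
\]
Let $\mathcal F$ be the set of densities $pe^{-\ell}$ with $\alpha I\preceq\nabla^2\ell\preceq\beta I$.

Let $\hat f_i$ be any positive density computed from $X_i$ and from random numbers private to machine $i$. Let $q_i(x)=\E\hat f_i(x)$ be its average over both sources of randomness. The \emph{product rule} and the \emph{calibrated rule} return a draw from
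\begin{equation}\label{eq:rules}
\hat\pi\propto p\prod_{i=1}^m\frac{\hat f_i}{p}
\qquad\text{and}\qquad
\tilde\pi\propto p\prod_{i=1}^m\frac{\hat f_i}{q_i}
\end{equation}
respectively. The first needs no knowledge of the sampling model. The second uses it only through $q_i$, which does not depend on the observed data. Since $\E f_i=p$, dividing by $q_i$ removes the systematic error of the estimator.

\begin{theorem}\label{thm:stab}
Put $\varepsilon_i=\E\,\KL(f_i\|\hat f_i)$.
\begin{enumerate}
\item[(i)] For any model with positive prior and likelihoods, $\E\,\KL(\pi\|\tilde\pi)\le\sum_i\varepsilon_i$.
\item[(ii)] Under \eqref{eq:A}, if each $\hat f_i\in\mathcal F$, then $\E\,\KL(\pi\|\hat\pi)\le\kappa_m\,m\sum_i\varepsilon_i$.
\end{enumerate}
\end{theorem}

Neither the dimension nor an overlap constant appears. Disconnection is harmless because of the standard identity $\E(\pi|X_i)=f_i$. The full posterior does occupy a tiny part of $f_i$, but that part is selected by the other subsets, and on average it is typical for $f_i$. The theorem applies to any method of approximating the subset posteriors. We use the following one.

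\begin{algorithm}[htb]
\caption{Combining by a penalized sieve}
\begin{algorithmic}[1]
\STATE For each $z\in\mathbb Z^d$, fix a finite set $\mathcal G_z\subset\mathcal F$ approximating the members of $\mathcal F$ with mean in $z+[0,1)^d$ (Lemma \ref{lem:net}, in units where $\alpha_0+\alpha=1$).
\FOR{$i=1$ \TO $m$, in parallel}
\STATE Draw $\theta^{(1)},\ldots,\theta^{(N)}$ from $f_i$, and round $\theta^{(1)}$ down to $z_0\in\mathbb Z^d$.
\STATE Let $\hat f_i$ maximize $\sum_{j\ge2}\log g(\theta^{(j)})-2|z-z_0|^2$ over $z\in\mathbb Z^d$ and $g\in\mathcal G_z$.
\ENDFOR
\RETURN a draw from $\hat\pi$ or $\tilde\pi$ in \eqref{eq:rules}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A}. Let $k\ge2$ be an integer and $N\ge k^3\binom{d+k}{k}$. Then Algorithm 1 satisfies
\[
\E\,\KL(\pi\|\tilde\pi)\le C\kappa^6\,\frac{md}{k^2},\qquad
\E\,\KL(\pi\|\hat\pi)\le C\kappa^6\kappa_m\,\frac{m^2d}{k^2}.
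\]
\end{theorem}

\citet{WD} suggested that attention to marginal posteriors might remove the dimensionality problem. The next result confirms one version of this idea. Let $\pi^{(j)}$ denote the $j$th marginal of $\pi$.

\begin{corollary}\label{cor:marg}
Under the conditions of Theorem \ref{thm:upper},
\[
\frac1d\sum_{j=1}^d(\alpha_0+m\alpha)\,\E W_2^2(\pi^{(j)},\hat\pi^{(j)})\le C\kappa^6\kappa_m\frac{m^2}{k^2}.
\]
Thus, for fixed $m$, $\kappa$ and $\kappa_m$, an average marginal error $\epsilon$ on the posterior scale is attained with $d^{O(1/\epsilon)}$ draws.
\end{corollary}

\section{Limits of communication-free sampling}
A machine could send more than draws. It could report gradients or a fitted surrogate, temper its likelihood, or couple its chain to the others by common random numbers. None of these improves the rate.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and let $k$ be an integer with $C_0m\le k\le d/C_0$. There is a model in $\mathcal M$, with identically distributed subsets, in which every one-shot protocol with $B\le(d/k)^{2k}$ bits, and every combining rule with $N\le(d/k)^k$ draws, satisfies
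\[
\E\,\KL(\pi\|Q_X)\ge c\,\frac{md}{k^2},\qquad
\E\|\pi-Q_X\|_{TV}\ge\min\Big\{\frac12,\ c\,\frac{\sqrt{md}}{k}\Big\}.
\]
\end{theorem}

In particular, for fixed $m$, messages of length polynomial in $d$ leave a Kullback--Leibler error of order $d$. With repeated communication, smooth strongly log-concave posteriors can be sampled at polynomial cost. \citet{VPD} prove such bounds for the split Gibbs sampler, which iterates the Weierstrass refinement step. Giving up interaction therefore has a superpolynomial price, already for two machines.

In the hard model, each log-likelihood is a quadratic plus a small Gaussian random field, which is a Weierstrass transform of white noise. A posterior draw must be compatible with the quadratic terms and must lie where the fields are high on average. We show that a short message can raise a field only on a set of small Gaussian width. The sender does not know the other subsets, so this set contains no compatible point.

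\section{Concluding remarks}
Theorem \ref{thm:main} gives the accuracy of communication-free sampling as a function of the number of draws, the number of subsets and the dimension. Theorem \ref{thm:stab} is the part most directly usable: if each subset posterior is formed with the whole prior and fitted well in Kullback--Leibler divergence, the fits can be combined safely.

Several limitations should be stated. The risk is averaged over the model, and the subset draws are taken to be independent and exact. Algorithm 1 economizes on draws, and we make no claim about its running time. The lower bound is a worst case over $\mathcal M$ and uses function-valued observations, so it does not say that a specific model such as logistic regression is hard. The product rule is shown to be optimal only for fixed $m$. Its best dependence on $m$, and the minimax rate for $k<C_0m$, are not determined here.

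\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm:ineq}}
We use the following form of Caffarelli's theorem \citep{Caf,CP}. If $\nabla^2V\preceq bI$ and $\nabla^2U\succeq aI$ with $a>0$, the Brenier map from $e^{-V}$ to $e^{-U}$ is $\sqrt{b/a}$-Lipschitz. Between two members of $\mathcal C_\kappa$, the map and its inverse are therefore $\sqrt\kappa$-Lipschitz. Put
\[
\omega(\sigma)=\sigma-\log(1+\sigma)=\sigma^2\int_0^1\frac{y\,dy}{1+y\sigma}.
\]
For $-1<\sigma\le\sqrt\kappa-1$ and $0\le a\le1$, the integral shows that
\begin{equation}\label{eq:omega}
\omega(\sigma)\ge\frac{\sigma^2}{2\sqrt\kappa},\qquad\omega(a\sigma)\le\sqrt\kappa\,a^2\omega(\sigma).
\end{equation}
Also $\omega(\sigma)\le\sigma^2$ for $|\sigma|\le1/2$.

\begin{lemma}\label{lem:id}
Let $f=e^{-V}$ and $g=e^{-U}$ belong to $\mathcal C_\kappa$, and let $u=\log(g/f)$. Let $T=\mathrm{id}+v$ be a bi-Lipschitz gradient of a convex function, and let $\sigma_j(x)$ be the eigenvalues of $\nabla v(x)$. Then
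\[
\KL(T_\#f\|g)=\KL(f\|g)-\E_f(\nabla u\cdot v)+R_g(v),
\]
where
\[
R_g(v)=\E_f\Big\{U(x+v)-U(x)-\nabla U(x)\cdot v+\sum_j\omega(\sigma_j)\Big\}\ge0 .
\]
\end{lemma}
\begin{proof}
By a change of variables, the left side is $\KL(f\|g)+\E_f\{U(x+v)-U(x)-\log\det\nabla T\}$. Substitute $-\log\det\nabla T=\sum_j\omega(\sigma_j)-\operatorname{div}v$, and integrate by parts to get $\E_f\operatorname{div}v=\E_f(\nabla V\cdot v)$.
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:double}}]
Let $\mathrm{id}+v$ be the Brenier map from $f$ to $g$. Lemma \ref{lem:id} gives
\begin{equation}\label{eq:brenier}
\E_f(\nabla u\cdot v)=\KL(f\|g)+R_g(v).
\end{equation}
We have $f_t\in\mathcal C_\kappa$. The Hessian bounds and \eqref{eq:omega} give $R_{f_t}(av)\le\kappa a^2R_g(v)$ for $0\le a\le1$. Applying Lemma \ref{lem:id} to $f$, $f_t$ and $av$, we obtain
\[
0\le\KL(f\|f_t)-at\{\KL(f\|g)+R_g(v)\}+\kappa a^2R_g(v).
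\]
For $a=t/\kappa$ the terms in $R_g(v)$ cancel.
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:interp}}]
Write $D=\KL(f\|g)$, $W=W_2(f,g)$ and $\mathcal I=\E_f|\nabla u|^2$. By \eqref{eq:brenier}, $D\le W\sqrt{\mathcal I}$. The eigenvalues of $s\nabla^2u$ are at most $s\kappa\le1/2$ in absolute value, so Lemma \ref{lem:id} applies with $v=s\nabla u$. It gives
\[
0\le D-s\mathcal I+\kappa s^2\mathcal I/2+\kappa^2s^2d,
\qquad\text{hence}\qquad \mathcal I\le\tfrac43(D/s+\kappa^2sd).
\]
Thus $D^2\le\frac43W^2(D/s+\kappa^2sd)$, and
\[
D\le\frac{4W^2}{3s}+\Big(\frac43W^2\kappa^2sd\Big)^{1/2}\le\frac{5W^2}{3s}+\kappa^2s^2d.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:bh}}]
Let $s=1/(2\kappa)$. For $-s\le t\le1$, the potential of $f_t$ has Hessian between $I/2$ and $3\kappa I/2$. The function $K(t)=\log\int f^{1-t}g^t$ is convex, with $K(0)=K(1)=0$, $K(1/2)=-\Bh$ and $K'(0)=-\KL(f\|g)$. Moreover
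\begin{equation}\label{eq:breg}
\KL(f_{1/2}\|f_t)=K(t)+\Bh-(t-1/2)K'(1/2).
\end{equation}
Nonnegativity at $t=0,1$ gives $|K'(1/2)|\le2\Bh$, and so $\KL(f_{1/2}\|f)\le2\Bh$. Now $f$ is the geometric mixture of $f_{1/2}$ and $f_{-s}$ with weight $1/(1+2s)\ge1/2$ on the latter. Inequality \eqref{eq:double}, with ratio $3\kappa$, yields $\KL(f_{1/2}\|f_{-s})\le24\kappa\Bh$. On the other hand, by \eqref{eq:breg} and convexity,
\[
\KL(f_{1/2}\|f_{-s})\ge K(-s)+sK'(1/2)\ge s\,\KL(f\|g)-2s\Bh .
\]
Hence $\KL(f\|g)\le(48\kappa^2+2)\Bh$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:stab} and \ref{thm:upper}}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
We may assume that every $\varepsilon_i$ is finite. Work under the joint law of $\theta$, the data and the estimates. Then $\pi$ is the law of $\theta$ given all data and estimates, and $f_i$ is its law given $(X_i,\hat f_i)$. Let $r$ be a positive function determined by the data and estimates, with $\E r(\theta)\le1$, and let $\pi_r\propto\pi r$. Since $\log z\le z-1$,
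\begin{equation}\label{eq:tilt}
\E\,\KL(\pi\|\pi_r)=\E\{\log\E_\pi r-\E_\pi\log r\}\le-\E\log r(\theta).
\end{equation}

(i) Take $r=\prod_ir_i$ with $r_i=\hat f_i\,p/(f_iq_i)$, so that $\pi_r=\tilde\pi$. Given $\theta=x$, the law of $X_i$ has density $f_i(x)/p(x)$ with respect to its marginal law. Hence $\E\{r_i(\theta)|\theta=x\}=\E\hat f_i(x)/q_i(x)=1$, and conditional independence gives $\E r(\theta)=1$. Finally,
\[
-\E\log r_i(\theta)=\varepsilon_i-\KL(p\|q_i)\le\varepsilon_i,
\]
where $\KL(p\|q_i)\le\varepsilon_i<\infty$ by joint convexity.

(ii) Take $r=\prod_i(\hat f_i/f_i)^{1/m}\le m^{-1}\sum_i\hat f_i/f_i$. Conditioning the $i$th term on $(X_i,\hat f_i)$ shows that $\E r(\theta)\le1$. So $\E\,\KL(\pi\|\pi_r)\le m^{-1}\sum_i\varepsilon_i$ by \eqref{eq:tilt}. Here $\pi_r\propto\pi^{1-1/m}\hat\pi^{1/m}$, and the potentials of $\pi$ and $\hat\pi$ both have Hessian between $(\alpha_0+m\alpha)I$ and $(\beta_0+m\beta)I$. Apply \eqref{eq:double} with $t=1/m$.
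\end{proof}

The next lemma transfers Hermite approximation from the Gaussian measure $\gamma$ by a contraction, as in the spectral comparison of \citet{Mil}. Hermite truncation at degree about $\sqrt d$ also underlies the learning of convex sets by \citet{KOS}. Here we iterate the approximation, changing the base measure at each step.

\begin{lemma}\label{lem:net}
Let $k\ge2$ be an integer and $H=Cd\binom{d+k}{k}\log^2k$. The members of $\mathcal C_\kappa$ with mean in a given unit cube can be partitioned into at most $e^H$ cells such that
\[
\KL(f\|g)\le D_*:=2^{22}\kappa^4d/k^2
\]
whenever $f$ and $g$ lie in the same cell.
\end{lemma}
\begin{proof}
Call the supremum of $\KL(f\|g)$ over a set its diameter. Members of $\mathcal C_\kappa$ have covariance at most $I$, so the independent coupling gives $W_2^2\le3d$ on the initial set. By \eqref{eq:interp} its diameter is at most $13\kappa d$. This suffices if $k<512\kappa^{3/2}$, so assume otherwise.

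Consider a cell of diameter at most $D$, where $D\ge D_*$, and fix $g_0$ in it. For $f$ in the cell, let $\mathrm{id}+v_f$ be the Brenier map from $g_0$ to $f$. Lemma \ref{lem:id}, with both densities equal to $g_0$, and \eqref{eq:omega} give
\[
D\ge\KL(f\|g_0)\ge\tfrac12\E_{g_0}|v_f|^2+\frac1{2\sqrt\kappa}\E_{g_0}\|\nabla v_f\|_{HS}^2 .
\]
Let $S$ be the Brenier map from $\gamma$ to $g_0$. It is bi-Lipschitz and a contraction. Thus $v_f\circ S$ has squared norm at most $2D$ in $L^2(\gamma;\R^d)$, and $\E_\gamma\|\nabla(v_f\circ S)\|_{HS}^2\le2\sqrt\kappa D$. Its projection on Hermite polynomials of degree less than $k$ therefore has error at most $r=(2\sqrt\kappa D/k)^{1/2}$.

These projections lie in a ball of radius $\sqrt{2D}\le r\sqrt k$ in a space of dimension $n\le d\binom{d+k}{k}$. Cover this ball by $(3\sqrt k)^n$ balls of radius $r$, and split the cell accordingly. If $f$ and $g$ remain together, then
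\[
W_2(f,g)\le\|v_f\circ S-v_g\circ S\|_{L^2(\gamma)}\le4r.
\]
Inequality \eqref{eq:interp} with $s=256\sqrt\kappa/k\le1/(2\kappa)$ gives
\[
\KL(f\|g)\le D/4+2^{16}\kappa^3d/k^2\le D/2 .
\]
At most $2\log_2k$ such steps reduce the diameter to $D_*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Rescale so that $\mathcal F\subset\mathcal C_\kappa$. Form $\mathcal G_z$ by choosing a member of $\mathcal F$ from each cell for $z+[0,1)^d$ that meets $\mathcal F$. We use the argument of \citet{BC}. Write $f=f_i$, condition on the data and on $z_0$, and set $\mathrm{pen}(g)=H+d+|z-z_0|^2$ for $g\in\mathcal G_z$. Then $\sum_ge^{-\mathrm{pen}(g)}\le1$. The maximizer $\hat f$ exists because the densities in $\mathcal C_\kappa$ are uniformly bounded. The sum
\[
\sum_g\exp\Big\{(N-1)\Bh(f,g)-\mathrm{pen}(g)+\frac12\sum_{j\ge2}\log\frac gf(\theta^{(j)})\Big\}
\]
has expectation at most $1$. Keep only the term $g=\hat f$, and use Jensen's inequality and the definition of $\hat f$. For every $g$ in the sieve this gives
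\[
\E\,\Bh(f,\hat f)\le\tfrac12\KL(f\|g)+\mathrm{pen}(g)/(N-1).
\]
Choose $g$ from the cell of $f$. Its index satisfies $\E|z-z_0|^2\le4d$, so $\E\,\Bh(f,\hat f)\le C\kappa^4d/k^2$. By \eqref{eq:bh}, $\varepsilon_i\le C\kappa^6d/k^2$. Theorem \ref{thm:stab} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:marg}}]
We have $\sum_jW_2^2(\pi^{(j)},\hat\pi^{(j)})\le W_2^2(\pi,\hat\pi)$. Talagrand's inequality for the strongly log-concave $\hat\pi$ gives $(\alpha_0+m\alpha)W_2^2(\pi,\hat\pi)\le2\KL(\pi\|\hat\pi)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
The constant $C_0$ is chosen last, and no other constant depends on it. Making it large makes $k$, $d/k$ and $k/m$ large, and ensures that $(d/k)^k\ge d^3$.

Let $\Gamma$ be the law of white noise $\xi$ on $L^2(\R^d)$, realized as a standard Gaussian sequence in an orthonormal basis. Write $\|\cdot\|$ for the norm of $L^2(\R^d)\cong\ell^2$. We use three standard facts \citep{LT}.
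\begin{enumerate}
\item[(G1)] Suppose a centered Gaussian process has variances at most $1$, is indexed by a subset of a ball of radius $r$ in $\R^n$, and is $L$-Lipschitz in mean square. Then the supremum of its absolute value has mean at most $1+2Lr\sqrt n$.
\item[(G2)] A function of a standard Gaussian vector or sequence that is $L$-Lipschitz in the $\ell^2$ norm exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
\item[(G3)] If $\Gamma(D)\ge e^{-d}$, then $\xi$ is at distance more than $\sqrt{2d}+t$ from $D$ with probability at most $e^{-t^2/2}$.
\end{enumerate}

\paragraph{The random field.}
Let $\psi$ be the square root of the standard Gaussian density. Put $\varphi_a=\psi(\cdot-2a)$ and $\zeta(a)=\langle\xi,\varphi_a\rangle$. This is a smooth stationary Gaussian field with covariance $e^{-|a-a'|^2/2}$. We work on the linear subspace of full measure on which its series converges locally uniformly with all derivatives.

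For a unit vector $e$, let $\varphi_{a,e,j}(z)=\varphi_a(z)\,\mathrm{He}_j(e\cdot(z-2a))/\sqrt{j!}$. The generating function and orthogonality of the Hermite polynomials give
\begin{equation}\label{eq:expand}
\varphi_{a+te}=\sum_{j\ge0}\frac{e^{-t^2/2}t^j}{\sqrt{j!}}\,\varphi_{a,e,j},\qquad
\langle\varphi_{a,e,j},\varphi_{a,e',j'}\rangle=1_{\{j=j'\}}(e\cdot e')^j .
\end{equation}
The unit vector $\varphi_{a,e,j}$ is $\sqrt j$-Lipschitz in $e$, by \eqref{eq:expand}. It is $\sqrt{2j+1}$-Lipschitz in $a$, because a derivative in $a$ acts as a creation operator minus an annihilation operator. The process $\langle\xi,\varphi_{a,e,j}\rangle$ has the continuous version $(j!)^{-1/2}\partial_t^j\{e^{t^2/2}\zeta(a+te)\}|_{t=0}$.

Call a point $a$ \emph{good} if $|\zeta(a)|\le C_1\sqrt d$, $|\nabla\zeta(a)|\le C_1\sqrt d$ and
\[
|\zeta(a+b)-\zeta(a)-\nabla\zeta(a)\cdot b|\le C_1\sqrt d\,|b|^2/2\quad\text{for all }b\in\R^d.
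\]
Set
\[
\nu^2=24^3k/d,\qquad J=12k,\qquad\lambda=(2C_1\sqrt d\,\nu^2)^{-1},\qquad\tau=\sqrt m\,\lambda .
\]
Thus $\lambda$ is a universal multiple of $\sqrt d/k$, with $\lambda\ge c/\sqrt d$ and $\tau^2\le d/C_0^2$. Call $\xi$ \emph{tame} if $|\langle\xi,\varphi_{a,e,j}\rangle|\le C_2k\sqrt d$ for all $|a|\le2\nu\sqrt d$, $|e|=1$ and $j<J$.

\begin{lemma}\label{lem:good}
For suitable universal $C_1,C_2\ge1$, each fixed point is good with probability at least $1-e^{-d}$, and $\xi$ is tame with probability at least $1-e^{-d}$.
\end{lemma}
\begin{proof}
By stationarity take $a=0$. The quantities $|\zeta(0)|$ and $|\nabla\zeta(0)|$, and the Taylor remainder divided by $|b|^2$, are all at most
\[
|\zeta(0)|+|\nabla\zeta(0)|+\sup_{|b|\le1,\,|e|=1}|\partial_e^2\zeta(b)|+\sum_{l\ge0}4^{-l}\sup_{|b|\le2^{l+1}}|\zeta(b)| .
\]
Here $\partial_e^2\zeta(b)=\langle\xi,\sqrt2\varphi_{b,e,2}-\varphi_b\rangle$. By (G1) the sum has mean at most $C\sqrt d$. It is $C$-Lipschitz in $\xi$, so (G2) gives the first claim. For the second, apply (G1) for each $j<J$ with $L,r\le C\sqrt k$ and $n=2d$, then (G2) and a union bound.
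\end{proof}

Let $w(x)=\lambda\zeta(\nu x)$. Its Hessian is unbounded. We repair this by the convex envelope extension of \citet{ALM}.

\begin{lemma}\label{lem:repair}
There is a stationary field $\tilde w$, determined by $\xi$, such that $-I/2\preceq\nabla^2\tilde w\preceq I/2$, $\tilde w\le d/k$, and $\tilde w(x)=w(x)$ whenever $\nu x$ is good.
\end{lemma}
\begin{proof}
For good $\nu x$, put $P_x^\pm(y)=w(x)+\nabla w(x)\cdot(y-x)\pm|y-x|^2/4$. The choice of $\lambda$ gives
\[
P_x^-\le w\le P_x^+,\qquad P_x^-\le w(x)+|\nabla w(x)|^2\le\tfrac34\nu^{-2}\le d/k.
\]
Let $F=\min\{d/k,\inf_xP_x^+\}+|\cdot|^2/4$. Let $\bar F$ be its convex envelope and $\tilde w=\bar F-|\cdot|^2/4$. Each $P_x^-+|\cdot|^2/4$ is an affine minorant of $F$, so $P_x^-\le\tilde w\le P_x^+$ and $\tilde w(x)=w(x)$. If there is no good point, then $\tilde w=d/k$.

The function $F-|\cdot|^2/2$ is concave, so $F(y+h)+F(y-h)\le2F(y)+|h|^2$. Translating all points of a convex combination by $\pm h$ shows that $\bar F$ satisfies the same inequality. Hence $0\preceq\nabla^2\bar F\preceq I$. The construction commutes with translations, which gives stationarity.
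\end{proof}

\paragraph{The model.}
By stationarity, $Z=\E_\Gamma e^{\tilde w(\theta)}$ does not depend on $\theta$. Let $X_i=(Y_i,\xi_i)$. Given $\theta\sim N(0,I)$, all components are independent, $Y_i\sim N(\theta,2I)$, and $\xi_i$ has density $e^{\tilde w_i(\theta)}/Z$ with respect to $\Gamma$. Up to a constant,
\[
\ell_i(\theta)=|Y_i-\theta|^2/4-\tilde w_i(\theta),
\]
so the model belongs to $\mathcal M$.

Let $P_0$ be the law of the data under which $Y=(Y_1,\ldots,Y_m)$ has its true marginal law, while the $\xi_i$ are independent with law $\Gamma$ and independent of $Y$. Let $L$ be the density of the true marginal law of $X$ with respect to $P_0$. Define
\[
\Lambda_\theta=\prod_i\frac{e^{\tilde w_i(\theta)}}Z,\qquad\Lambda^0_\theta=\prod_ie^{w_i(\theta)-\lambda^2/2},\qquad\eta=e^{-C_0}.
\]

\begin{lemma}\label{lem:chi}
For every $\theta$, $\|\Lambda_\theta-\Lambda_\theta^0\|_{L^2(P_0)}\le e^{-d/8}$. Moreover,
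\[
\|L-1\|_{L^2(P_0)}\le(e^{\eta\tau^2}-1)^{1/2}+e^{-cd}.
\]
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:good} and \ref{lem:repair} and H\"older's inequality,
\[
\|e^{\tilde w(\theta)}-e^{w(\theta)}\|_2\le e^{d/k-d/2}+e^{2\lambda^2-d/4}\le e^{-d/5}.
\]
In particular $|Z-e^{\lambda^2/2}|\le e^{-d/5}$. Corresponding factors of $\Lambda_\theta$ and $\Lambda_\theta^0$ thus differ by at most $e^{-d/6}$ in $L^2$. By telescoping and independence, the products differ by at most $me^{-d/6}(e^{\lambda^2/2}+e^{-d/6})^m\le e^{-d/8}$.

Next, $L=\int\Lambda_\theta\,p(d\theta|Y)$ is within $e^{-d/8}$ in $L^2$ of $L^0=\int\Lambda^0_\theta\,p(d\theta|Y)$, which has mean $1$. If $\theta,\theta'$ are independent draws from $p(\cdot|Y)$, then
\[
\E_{P_0}(L^0)^2=\E\exp\big(\tau^2e^{-\nu^2|\theta-\theta'|^2/2}\big).
\]
Since $\theta-\theta'\sim N(0,4I/(m+2))$, we have $|\theta-\theta'|^2\ge d/m$ except with probability $e^{-d/16}$. Also $\nu^2d/(2m)\ge C_0$. The expectation is therefore at most $e^{\eta\tau^2}+e^{\tau^2-d/16}$, which proves the claim.
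\end{proof}

\paragraph{The effect of a short message.}
The following deterministic lemma is the main step.

\begin{lemma}\label{lem:thin}
Let $\xi$ and $\xi'$ be tame, with $\Delta=\xi-\xi'$ satisfying $\|\Delta\|\le4(d/k)^k$. Let
\[
A=\{x:\ |x|\le2\sqrt d,\ \langle\Delta,\varphi_{\nu x}\rangle\ge\lambda/4\}.
\]
If $G\sim N(0,I)$, the probability that some $x\in A$ has $x\cdot G\ge d/3$ is at most $e^{-d/288}$.
\end{lemma}
\begin{proof}
Assume $A$ is nonempty. By (G2) it suffices to show that $\E\sup_{x\in A}x\cdot G\le d/6$. Suppose not, and let $S$ be a maximal $(\sqrt d/12)$-separated subset of $A$. Then $d/6<d/12+2\sqrt{2d\log|S|}$, so $\log|S|\ge d/1152$.

We first construct a sub-Gaussian measure on $S$. Put $\eta_0=10^{-4}$ and let $x_0$ maximize
\[
y\mapsto\log\sum_{x\in S}e^{\eta_0y\cdot x}-\eta_0|y|^2/2 .
\]
Let $\mu(x)\propto e^{\eta_0x_0\cdot x}$ on $S$. The first-order condition says that $x_0$ is the mean of $\mu$, so $|x_0|\le2\sqrt d$. Maximality gives
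\begin{equation}\label{eq:subg}
\int e^{z\cdot(x-x_0)}\mu(dx)\le e^{|z|^2/(2\eta_0)}\quad\text{for all }z\in\R^d .
\end{equation}
Every atom has mass at most $e^{8\eta_0d}/|S|\le1/2$. At most one point of $S$ is at distance less than $\sqrt d/24$ from $x_0$. Delete it and renormalize, to obtain a probability measure $\mu'\le2\mu$.

For $x$ in the support of $\mu'$, write $\nu(x-x_0)=t_xe_x$ with $t_x>0$ and $|e_x|=1$. Then $t_x^2\ge24k=2J$. Expand $\varphi_{\nu x}$ about $a=\nu x_0$ by \eqref{eq:expand}, and split it as $\varphi_x^<+\varphi_x^\ge$ according to whether $j<J$. The squared coefficients are Poisson probabilities with mean $t_x^2$. Those with $j<J$ sum to at most $e^{-t_x^2/8}\le e^{-3k}$. Tameness and the Cauchy--Schwarz inequality give
\[
|\langle\Delta,\varphi_x^<\rangle|\le\sqrt J\,e^{-3k/2}\cdot2C_2k\sqrt d\le\lambda/16 .
\]
For the other part, use \eqref{eq:expand}, the Cauchy--Schwarz inequality for the coefficients, and then \eqref{eq:subg}:
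\begin{align*}
\Big\|\int\varphi_x^\ge\,\mu'(dx)\Big\|^2
&\le\iint|e_x\cdot e_y|^J\mu'(dx)\mu'(dy)\\
&\le2\sup_{|e|=1}\int\Big|\frac{24\,e\cdot(x-x_0)}{\sqrt d}\Big|^J\mu(dx)\le(Ck/d)^{6k}.
\end{align*}
Hence
\[
\int\langle\Delta,\varphi_x^\ge\rangle\,\mu'(dx)\le4(d/k)^k(Ck/d)^{3k}\le4(k/d)^k\le\lambda/16.
\]
The $\mu'$-average of $\langle\Delta,\varphi_{\nu x}\rangle$ is thus at most $\lambda/8$. This contradicts $\mu'(A)=1$.
\end{proof}

Put $G_i=\sqrt{3/8}\,(Y_{i+1}-Y_i/3)$, where $Y_{m+1}=Y_1$. Then $G_i\sim N(0,I)$ is independent of $Y_i$, and $\E(\theta\cdot G_i)=d/\sqrt6>d/3$. Call $x$ \emph{compatible} if $|x|\le2\sqrt d$ and $x\cdot G_i\ge d/3$ for every $i$. Our test event is
\[
\mathcal E=\Big\{(X,x):\ x\text{ is compatible and }\sum_i\zeta_i(\nu x)\ge m\lambda/2\Big\}.
\]
The next proof removes messages by concentration of measure, an idea used for the gap-Hamming problem by \citet{Brody}.

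\begin{lemma}\label{lem:null}
Run a one-shot protocol with $B\le(d/k)^{2k}$ bits on data from $P_0$. The joint law $Q_0$ of the data and the output satisfies $Q_0(\mathcal E)\le\Phi(-\tau/4)+e^{-cd}$, where $\Phi$ is the standard normal distribution function.
\end{lemma}
\begin{proof}
Condition on all the random numbers, so that the protocol is deterministic, and call its output $x$. Let $\zeta'_1,\ldots,\zeta'_m$ be independent copies of the field, independent of the data. Define
\[
\rho_i=\Pr\Big[x\text{ is compatible},\ \ \sum_{j\le i}\{\zeta_j'(\nu x)+\lambda/4\}+\sum_{j>i}\zeta_j(\nu x)\ge m\lambda/2\Big].
\]
Then $\rho_0=Q_0(\mathcal E)$ and $\rho_m\le\Phi(-\tau/4)$. Since $m\le d$, it suffices to prove $\rho_{i-1}\le\rho_i+e^{-cd}$.

Let $\Theta$ be $m\lambda/2$ minus the terms with $j\ne i$, which are common to $\rho_{i-1}$ and $\rho_i$. Condition on $Y_i$ and on the message $s$ of machine $i$. Then $\xi_i$ has the law $\Gamma$ conditioned on the set of inputs producing $s$. It is independent of $(x,Y,\Theta)$, and $G_i$ is still standard Gaussian. For a fixed $\xi$ with field $\zeta$, define
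\[
F_b(\xi)=\Pr\{x\text{ is compatible},\ \zeta(\nu x)+b\ge\Theta\mid Y_i,s\}.
\]
The conditional versions of $\rho_{i-1}$ and $\rho_i$ are $\E\{F_0(\xi_i)|Y_i,s\}$ and $M=\int F_{\lambda/4}\,d\Gamma$. If $\xi$ and $\xi'$ satisfy the hypotheses of Lemma \ref{lem:thin}, that lemma gives
\begin{equation}\label{eq:compare}
F_0(\xi)\le F_{\lambda/4}(\xi')+e^{-d/288}.
\end{equation}

Let $D_s$ be the set of tame $\xi'$ with $F_{\lambda/4}(\xi')\le M+4e^{-d}$. Since $M\le1$, Markov's inequality and Lemma \ref{lem:good} give $\Gamma(D_s)\ge2e^{-d}-e^{-d}=e^{-d}$. Call $\xi$ far from $D_s$ if its distance from $D_s$ exceeds $\sqrt{2d}+\sqrt{2B+2d}$, a number smaller than $4(d/k)^k$. By (G3), the far points have $\Gamma$-measure at most $e^{-B-d}$. Now condition only on $Y_i$, and sum over the $2^B$ messages. The probability that $\xi_i$ is far from the set $D_s$ belonging to its own message is at most $e^{-d}$. The probability that $\xi_i$ is not tame is also at most $e^{-d}$. Outside these two events, \eqref{eq:compare} gives $F_0(\xi_i)\le M+4e^{-d}+e^{-d/288}$. Taking expectations yields $\rho_{i-1}\le\rho_i+6e^{-d}+e^{-d/288}$.
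\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Under the true model, let $P$ be the law of $(X,\theta)$ and $Q$ the law of $(X,\text{output})$. They have the same $X$-marginal, so the two risks equal $\KL(P\|Q)$ and $\|P-Q\|_{TV}$.

By Bernstein's inequality, $\theta$ is compatible except with probability $e^{-cd}$. Under the density $\Lambda^0_\theta$, the variables $\zeta_i(\nu\theta)$ are independent $N(\lambda,1)$. Lemma \ref{lem:chi} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:PQ}
P(\mathcal E)\ge\Phi(\tau/2)-e^{-cd},\qquad
Q(\mathcal E)\le Q_0(\mathcal E)+\|L-1\|_2\,Q_0(\mathcal E)^{1/2}+e^{-d}.
\end{equation}

The last term $e^{-d}$ allows us to treat combining rules as well, with $Q_0$ belonging to the following protocol. Each machine sends the cells containing its draws, in a grid of mesh $\delta=e^{-3d}$ covering $[-d,d]^d$. The processor applies the rule to uniform points in these cells. Averaging $f_i$ over grid cells changes it in $L^1$ by at most $\delta\sum_j\int|\partial_jf_i|\le\sqrt2\,\delta d$, because $f_i\in\mathcal C_2$. Each draw is marginally $N(0,I)$, so it leaves the cube with probability at most $2de^{-d^2/2}$. As $N\le e^d$ and $m\le d$, the law $Q$ changes by at most $e^{-d}$. Each message has at most $6d^2N\le(d/k)^{2k}$ bits.

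Recall that $c/\sqrt d\le\tau\le\sqrt d/C_0$. For large $C_0$, the number $\eta$ is arbitrarily small, and every term $e^{-cd}$ is an arbitrarily small multiple of $\min\{\tau,e^{-\tau^2}\}$. Insert Lemmas \ref{lem:chi} and \ref{lem:null} into \eqref{eq:PQ}.

If $\tau\le20$, then $\|L-1\|_2$ is an arbitrarily small multiple of $\tau$, while $\Phi(\tau/2)-1/2\ge\tau/41$ by concavity. Hence $P(\mathcal E)-Q(\mathcal E)\ge\tau/50$, and Pinsker's inequality gives $\KL(P\|Q)\ge c\tau^2$.

If $\tau>20$, then $P(\mathcal E)\ge0.9$ and $Q_0(\mathcal E)\le e^{-\tau^2/32}$. Consequently
\[
Q(\mathcal E)\le3e^{\eta\tau^2/2-\tau^2/64}\le e^{-\tau^2/100}.
\]
The total variation distance exceeds $1/2$, and $\KL(P\|Q)\ge0.9\,\tau^2/100-\log2\ge\tau^2/200$.

Since $\tau$ is a universal multiple of $\sqrt{md}/k$, the theorem follows.
\end{proof}

\subsection*{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:tv}}
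The lower bound is Theorem \ref{thm:lower}. For the upper bound, let $k'=\lfloor k/2\rfloor$. Then
\[
k'^3\binom{d+k'}{k'}\le(8ed/k')^{k'}\le(24ed/k)^{k/2}\le(d/k)^k .
\]
Apply Theorem \ref{thm:upper} to the calibrated rule, with $k'$ and $\kappa=2$. Since $Q_X=\E(\tilde\pi|X)$, convexity gives $\E\,\KL(\pi\|Q_X)\le\E\,\KL(\pi\|\tilde\pi)\le Cmd/k^2$.

For the corollary, use this bound and Pinsker's inequality with $k=\lceil C\sqrt{md}/\epsilon\rceil$, and use Theorem \ref{thm:lower} with $k=\lfloor c\sqrt{md}/\epsilon\rfloor$. When $m/(\epsilon^2d)$ is sufficiently small, both values lie in $[C_0m,d/C_0]$ and satisfy $\log(d/k)\asymp\log(\epsilon^2d/m)$.\qed

\end{document}
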